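\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\net}{\mathrm{net}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Differential Equations and Exact Expressivity for Smooth Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
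\maketitle

\begin{abstract}
The smooth functions computed by a fixed network architecture satisfy algebraic partial differential equations that depend only on the architecture. Filom, Kording and Farhoodi conjectured a converse: finitely many of these equations, together with finitely many inequalities, characterize the computable functions locally. They verified it for trees and in further examples. We prove the conjecture for every feedforward architecture and in both of its settings, namely networks whose nodes are arbitrary smooth multivariate functions and networks with trainable weights and univariate activations. The proof also covers Kolmogorov--Arnold networks. The inequalities hold for all networks outside the zero set of one polynomial in the local parameters. The main difficulty is that a formally solvable differential system need not have a smooth solution. We show that, for the systems arising from networks, the hidden nodes can always be constructed using only the Frobenius theorem and the implicit function theorem.
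\end{abstract}

\section{Introduction}
A smooth function of the form $F(x_1,x_2,x_3)=g(f(x_1,x_2),x_3)$ satisfies
\begin{align}\label{eq-tree}
\partial_1F\,\partial_2\partial_3F-\partial_2F\,\partial_1\partial_3F=0.
\end{align}
Conversely, a solution of (\ref{eq-tree}) has this form near every point where $\partial_1F\neq0$. One equation and one non-degeneracy condition thus describe exactly what this small network can compute. We study whether every architecture has such a description.

An \emph{architecture} is a finite directed acyclic graph whose sources carry the inputs $x_1,\dots,x_n$, with one non-input node chosen as the output. Write $u_v$ for the value of node $v$, $\pa(v)$ for its set of parents, and $F$ for the value of the output. We consider three rules for the non-input nodes:
\begin{align}
u_v&=\phi_v\big((u_w)_{w\in\pa(v)}\big),\tag{M}\\
u_v&=\sigma_v\Big(\sum_{w\in\pa(v)}a_{vw}u_w\Big),\tag{R}\\
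u_v&=\sum_{w\in\pa(v)}\psi_{vw}(u_w).\tag{K}
\end{align}
The weights $a_{vw}$ are arbitrary real numbers. The \emph{gates} $\phi_v,\sigma_v,\psi_{vw}$ are arbitrary smooth functions, where smooth always means $C^\infty$. Regime (M) is the hierarchical composition model with multivariate gates. Regime (R) is the usual network of ridge functions, with trainable activations. Regime (K) is the Kolmogorov--Arnold network of \citet{liu}. A function is \emph{computable near $p$} if it agrees near $p$ with the output of a network with the given architecture and regime.

An \emph{algebraic PDE} is a polynomial equation in finitely many partial derivatives of $F$. \citet{filom} proved that computable functions satisfy nontrivial algebraic PDEs in regime (M), when every node has fewer than $n$ parents, and in regime (R), when $n\ge2$. They conjectured that these equations are generically the only obstruction. In our notation, their conjecture reads as follows.

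\begin{conjecture}
For every such architecture there are finitely many algebraic PDEs and finitely many strict polynomial inequalities in the derivatives of $F$ with two properties. At each point $p$, some computable function satisfies the inequalities. A smooth function that satisfies the inequalities at $p$ is computable near $p$ if and only if it satisfies the PDEs near $p$.
\end{conjecture}

\subsection{Contributions}
In a tree with distinct inputs, the level sets of a hidden node can be read from the gradient of $F$. This fails when inputs or hidden features are shared, because each derivative of $F$ then mixes the contributions of many paths. Our results impose no condition on the graph.
\begin{itemize}
\item Theorem \ref{thm-main} and Corollary \ref{cor-conj} prove the conjecture in regimes (M) and (R), and its analogue in regime (K). They go beyond the non-vacuity that the conjecture asks for: finitely many systems of inequalities cover all networks outside the zero set of one nonzero polynomial.
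\item Theorem \ref{thm-multi} is the main technical result. For multivariate gates, it upgrades every non-degenerate formal power series solution for the hidden nodes to a smooth solution. It allows several outputs and implicitly defined nodes.
\item Corollary \ref{cor-limit} shows that a non-degenerate smooth limit of computable functions is computable, even if the weights and gates of the approximating networks diverge.
\end{itemize}

\subsection{Related works}
Differential equations have served as obstructions to superposition since Hilbert and \citet{ostrowski}; see \citet{buck} and the survey of \citet{vitushkin}. \citet{farhoodi} characterized the functions computed on binary trees. \citet{filom} is the closest earlier work. Besides proving necessity and stating the conjecture, it establishes sufficiency for tree architectures and in other examples. In the context of Kolmogorov--Arnold networks, \citet{samadi} point out that the available proofs are confined to trees. For fixed polynomial activations, the computable functions form a finite-dimensional family that can be studied as an algebraic variety \citep{kileel}. The families considered here are infinite-dimensional.

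For analytic $F$, one can appeal to general existence theorems of Cartan--K\"ahler type \citep{bryant}. These theorems fail for smooth data. \citet{lewy} gave a linear operator $L$ with polynomial coefficients such that $Lu=F$ is always formally solvable, but has no local solution for certain smooth $F$. A proof of the conjecture has to show that eliminating hidden nodes never creates such an obstruction at a generic point.

We use several classical tools. Finiteness comes from the Ritt--Raudenbush theorem \citep{kolchin} and a structure theorem of \citet{tressl}. We linearize with K\"ahler differentials, following \citet{johnson}, and use the characteristic variety of the linearization \citep{bryant}. Our deletion step is a case of the decomposition of \citet{dulmage}. The matroids that occur are the strict gammoids of \citet{mason}, and our exchange step is a differential version of changing the presentation of a transversal matroid \citep{bondy}. The combinatorial facts that we need are proved below.

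Section \ref{sec-analysis} treats univariate gates, then multivariate gates, and then states the characterization. Section \ref{sec-ex} gives examples, and Section \ref{sec-disc} discusses limitations. All proofs are in the appendix.

\section{Expressivity Analysis}\label{sec-analysis}
Suppose that $F$ satisfies every algebraic PDE of the architecture. We shall construct the hidden nodes in stages. After each stage, the functions constructed so far must satisfy all the algebraic PDEs that they would satisfy in a network. Differential rings keep track of this requirement.

\subsection{Notation and definitions}
A \emph{differential ring} is a commutative $\R[x]$-algebra with commuting derivations $\partial_1,\dots,\partial_n$ that extend the usual ones on $\R[x]=\R[x_1,\dots,x_n]$. We write $du=(\partial_1u,\dots,\partial_nu)$, and $\cF\langle t\rangle$ for the differential field generated by $\cF$ and $t$. A \emph{model} of a differential field $\cG$ is a subring with fraction field $\cG$ that is generated over $\R[x]$ by finitely many elements and all their derivatives. Every field denoted by $\cF$ or $\cG$ has a model.

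A \emph{formal point} of a model $\cB$ is an $\R$-algebra homomorphism $z:\cB\to\R$. With $p=z(x)$, it induces the differential homomorphism
$$b\longmapsto\sum_{\alpha\in\N^n}z(\partial^\alpha b)\,(x-p)^\alpha/\alpha!$$
into formal power series. A \emph{smooth point} at $p$ is a differential $\R[x]$-algebra homomorphism $h$ from $\cB$ to the ring of smooth germs at $p$. Equivalently, it is a tuple of germs that satisfies every algebraic PDE satisfied by the generators of $\cB$. Its formal point is $b\mapsto h(b)(p)$.

\begin{definition}\label{def-lift}
An extension $\cF\subset\cG$ is \emph{liftable} if there are models $\cA\subset\cB$ of $\cF$ and $\cG$, and a nonzero $\theta\in\cB$, with the following property. Let $h$ be a smooth point of $\cA$, and let $z$ be a formal point of $\cB$ that extends the formal point of $h$ and has $z(\theta)\neq0$. Then $h$ extends to a smooth point of $\cB$ whose formal point is $z$.
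\end{definition}

By Lemma \ref{lem-model}, the choice of models affects only $\theta$.

We regard a subspace $E\subset\cF^n$ as a space of covectors. Its annihilator $E^\perp$ is a space of vector fields $\sum_lY^l\partial_l$, and $E$ is \emph{integrable} if $E^\perp$ is closed under Lie brackets. We keep the same symbol after extending scalars. A subspace is \emph{defined over} a subfield if its reduced echelon basis has entries in that subfield.

Let $E\subset\cF^n$ be integrable of dimension $c$. Number the coordinates so that $E$ projects bijectively onto the first $c$ of them. An element $t$ of an extension of $\cF$ is a \emph{free first integral} of $E$ over $\cF$ if $dt\in E$ and the derivatives $\partial_1^{\beta_1}\cdots\partial_c^{\beta_c}t$, $\beta\in\N^c$, are algebraically independent over $\cF$.

\begin{proposition}\label{prop-basic}
\begin{enumerate}
\item[(a)] If $\cF\subset\cF'$ and $\cF'\subset\cG$ are liftable, then so is $\cF\subset\cG$.
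\item[(b)] If $\cG$ is finitely generated over $\cF$ as a field, then $\cF\subset\cG$ is liftable.
\item[(c)] If $t$ is a free first integral over $\cF$, then $\cF\subset\cF\langle t\rangle$ is liftable.
\item[(d)] If $\cF\subset\cG$, $t$ is a free first integral over $\cG$, and $\cF\subset\cG\langle t\rangle$ is liftable, then so is $\cF\subset\cG$.
\end{enumerate}
\end{proposition}

The \emph{local parameters} of a network at $p$ are the coordinates of $p$, the weights, and the derivatives of all orders $\ge0$ of each gate at the point where it is evaluated. Every formal power series is the Taylor series of a smooth function (Borel's theorem), so these parameters can be prescribed freely. The chain rule makes the polynomial ring $\cP$ in the local parameters a differential ring. Let $\cA_\net\subset\cP$ be the differential ring generated by the output $F$. Let $\cB_\net\subset\cP$ be the differential ring generated by the weights and the outputs of all gates. Their fraction fields are denoted by $\cF_\net\subset\cG_\net$.

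\subsection{Lifting: univariate gates}
This is the easier case, because the gates can be handled one at a time. Once the argument of a gate is known, the gate is either unconstrained or governed by an ordinary differential equation.

\begin{theorem}\label{thm-uni}
In regimes (R) and (K), the extension $\cF_\net\subset\cG_\net$ is liftable.
\end{theorem}

\subsection{Lifting: multivariate gates}\label{sec-multi}
A multivariate gate can be constrained by a partial differential equation, so the preceding dichotomy is unavailable. We instead rewrite the network step by step. The rewriting does not respect the directions of the edges, and we therefore work with undirected constraints.

A \emph{configuration} $\Gamma$ consists of a finite node set $V$, which contains the set $X=\{1,\dots,n\}$ of inputs, and subsets $S_i\subset V$ indexed by a set $I$ of $|V|-n$ \emph{constraints}. Let $J$ be the $I\times V$ matrix with independent indeterminates $R_{i,v}$ in the positions $v\in S_i$ and zeros elsewhere. For $D\subset V$, let $J_D$ be the submatrix with columns in $D$. We require that $\det J_{V\setminus X}\ne0$.

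A \emph{solution} at $p$ is a tuple $(u_v)_{v\in V}$ of smooth germs, with $u_l=x_l$ for $l\in X$, for which there are smooth germs $R_i$ such that
\begin{align}\label{eq-sol}
R_i\big((u_v)_{v\in S_i}\big)=0\quad(i\in I),\qquad
\det\Big(\frac{\partial R_i}{\partial u_v}(u(p))\Big)_{i\in I,\,v\notin X}\neq0.
\end{align}
\emph{Formal solutions} are defined in the same way with formal power series. An architecture gives a configuration with $S_v=\{v\}\cup\pa(v)$. The matrix in (\ref{eq-sol}) is then triangular, and the solutions are exactly the tuples of node values in regime (M).

Let $K$ be the field of real rational functions in the indeterminates $u_v$ ($v\in V$) and $R_{i,\beta}$ ($i\in I$, $0\neq\beta\in\N^{S_i}$). We write $e_v$ for the unit vectors, and set $R_{i,v}=R_{i,e_v}$, $R_{i,0}=0$, and $x_l=u_l$ for $l\in X$. The rules $\partial_lx_j=\mathbf 1\{l=j\}$ and
\begin{align}\label{eq-der}
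\partial_lR_{i,\beta}=\sum_{v\in S_i}R_{i,\beta+e_v}\,\partial_lu_v\qquad(i\in I,\ \beta\in\N^{S_i})
\end{align}
define derivations of $K$. The equations with $\beta=0$ determine the $\partial_lu_v$ as rational functions of the entries of $J$.

By Borel's theorem and the implicit function theorem, every assignment of real values to the indeterminates with $\det J_{V\setminus X}\neq0$ comes from a solution. Hence the derivations commute. Moreover, an algebraic PDE holds for $(u_v)$ in $K$ if and only if it holds for all solutions. Let $\cB_\Gamma\subset K$ be the differential ring generated by the $u_v$, and let $\cG_\Gamma$ be its fraction field. For the configuration of an architecture, $\cB_\Gamma\cong\cB_\net$.

A \emph{dependency} is a vector $\rho\in K^V$ with $\sum_v\rho_v\,du_v=0$. The rows of $J$ are independent dependencies, and by counting dimensions they form a basis. Every dependency is thus $\mu J$ for a unique $\mu\in K^I$. For $A\subset V$, set
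$$E_A=\operatorname{span}\{du_v:v\in A\},\qquad \rk A=\dim E_A,\qquad \overline A=\{v\in V:du_v\in E_A\}.$$
Each $E_A$ is integrable. We call $A$ a \emph{flat} if $A=\overline A$. Intersections of flats are flats. For flats, $A\subset A'$ if and only if $E_A\subset E_{A'}$.

Fix a set $V_0\supset X$ of \emph{visible} nodes, and call the nodes of $H=V\setminus V_0$ \emph{hidden}. Let $\cF$ be the differential field generated by the visible nodes. A constraint $i$ is \emph{settled} if $S_i\subset V_0$ and the dependencies supported on $S_i$ form a one-dimensional space. It is \emph{active} if $\mu_i\neq0$ for some $\mu\in K^I$ with $\mu J_H=0$.

The first two propositions are the rewriting rules.

\begin{proposition}[Deletion]\label{prop-delete}
Let $I_1$ be the set of active constraints, and let $H'$ be the set of hidden nodes that belong to no $S_i$ with $i\in I_1$. Then $\Gamma_1=(V\setminus H',(S_i)_{i\in I_1})$ is a configuration, every inactive constraint is unsettled, and $\cG_{\Gamma_1}\subset\cG_\Gamma$ is liftable.
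\end{proposition}

\begin{proposition}[Exchange]\label{prop-exchange}
Suppose that $S\subset\overline{S_i}$ supports a dependency $\mu J$ with $\mu_i\neq0$. Then replacing $S_i$ by $S$ gives a configuration $\Gamma'$, and $u_v\mapsto u_v$ defines an isomorphism $\cB_\Gamma\cong\cB_{\Gamma'}$ of differential rings.
\end{proposition}

The next two propositions describe what the visible nodes reveal about the hidden ones.

\begin{proposition}\label{prop-max}
Suppose that every constraint is active. Let $A$ be maximal under inclusion among the flats $\overline{S_i}$ with $i$ unsettled. Then $E_A$ is defined over the algebraic closure of $\cF$ in $\cG_\Gamma$.
\end{proposition}

\begin{proposition}\label{prop-meet}
For any flats $A$ and $A'$, the smallest $K$-space of vector fields that contains $E_A^\perp$ and $E_{A'}^\perp$ and is closed under brackets is $E_{A\cap A'}^\perp$. In particular, if $E_A$ and $E_{A'}$ are defined over a differential subfield of $K$, then so is $E_{A\cap A'}$.
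\end{proposition}

These results are combined as follows. Take an unsettled constraint of largest rank. The hidden nodes that its flat shares with outside constraints lie in smaller flats. By Propositions \ref{prop-max} and \ref{prop-meet}, the level sets of these smaller flats can be computed from the visible nodes. We add first integrals for them as new visible nodes, after which Proposition \ref{prop-exchange} settles the chosen constraint. Only constraints of lower rank are created, so the process terminates.

\begin{theorem}\label{thm-multi}
For every configuration $\Gamma$ and every set $V_0\supset X$ of visible nodes, the extension $\cF\subset\cG_\Gamma$ is liftable. In particular, $\cF_\net\subset\cG_\net$ is liftable in regime (M).
\end{theorem}

\subsection{Characterization of the computable functions}
Write $j^rF=(\partial^\alpha F)_{1\le|\alpha|\le r}$.

\begin{theorem}\label{thm-main}
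Fix an architecture and one of the regimes (M), (R), (K). There are an integer $r$, real polynomials $\Phi_1,\dots,\Phi_m$, a nonzero $\Delta\in\cP$, and a finite union $\cW$ of sets each defined by finitely many strict polynomial inequalities, such that the following statements hold for every $p\in\R^n$.
\begin{enumerate}
\item[(i)] The output of every network satisfies $\Phi_1(j^rF)=\dots=\Phi_m(j^rF)=0$.
\item[(ii)] If $\Delta$ does not vanish at the local parameters of a network at $p$, then its output satisfies $j^rF(p)\in\cW$.
\item[(iii)] If a smooth function $F$ satisfies the equations in (i) near $p$, and $j^rF(p)\in\cW$, then $F$ is computable near $p$.
\end{enumerate}
\end{theorem}

\begin{remark}
The polynomial $\Delta$ involves finitely many local parameters. If these are random and have a joint density, then $j^rF(p)\in\cW$ almost surely.
\end{remark}

\begin{corollary}\label{cor-conj}
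The conjecture of \citet{filom} holds for every architecture, in both regimes (M) and (R).
\end{corollary}

Classes of networks of fixed size are often not closed under limits \citep{petersen}. For the classes studied here, we obtain a local closure property.

\begin{corollary}\label{cor-limit}
Let $F$ be smooth near $p$, with $j^rF(p)\in\cW$. Suppose that $F$ is the limit, in $C^r$ on a neighborhood of $p$, of outputs of networks with the given architecture and regime. Then $F$ is computable near $p$.
\end{corollary}

\section{Examples}\label{sec-ex}
We first illustrate the rewriting on a network with a shared input:
$$u_1=f_1(x_1,x_2),\qquad u_2=f_2(x_2,x_3),\qquad F=g(u_1,u_2).$$
Here we name nodes by their values. The constraints $\{x_1,x_2,u_1\}$, $\{x_2,x_3,u_2\}$ and $\{u_1,u_2,F\}$ are active, and each is a flat of rank two. By Proposition \ref{prop-max}, the plane spanned by $du_1$ and $du_2$ is an algebraic function of the visible nodes and their derivatives. By Proposition \ref{prop-meet}, so are the lines spanned by $du_1$ and by $du_2$. We add first integrals $t_1,t_2$ of these lines. The three constraints can then be exchanged for $\{x_1,x_2,t_1\}$, $\{x_2,x_3,t_2\}$ and $\{t_1,t_2,F\}$, after which $u_1$ and $u_2$ are deleted.

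In the second example, the hidden nodes are found jointly. Let $u_1,u_2$ depend on all of $x_1,\dots,x_4$, and let
$$F_1=g_1(u_1,u_2,x_1),\qquad F_2=g_2(u_1,u_2,x_2)$$
both be visible. The hidden nodes must solve the nonlinear system $du_1\wedge du_2\wedge dx_j\wedge dF_j=0$ for $j=1,2$. Two exchanges replace the first-layer constraints by $X\cup\{F_1\}$ and $X\cup\{F_2\}$. The second-layer constraints then become inactive. Proposition \ref{prop-delete} solves the system by choosing $g_1,g_2$ first and applying the implicit function theorem.

The last example shows that the condition $j^rF(p)\in\cW$ cannot be dropped. Let $\eta(s)=e^{-1/s}$ for $s>0$ and $\eta(s)=0$ otherwise, and put
$$F=x_1\eta(x_3)+x_2\eta(-x_3).$$
On each side of the plane $x_3=0$, this function has the form $g(f(x_1,x_2),x_3)$. By continuity, it satisfies every algebraic PDE of that architecture on all of $\R^3$. A representation near the origin would make both $x_1$ and $x_2$ smooth functions of $f(x_1,x_2)$, which is impossible.

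\section{Discussions}\label{sec-disc}
We have shown that, near a generic point, finitely many algebraic PDEs and inequalities describe exactly which smooth functions an architecture can compute. The result has four limitations, each of which suggests further work. (i) The proof gives no explicit bound on the order $r$ or on the degrees of the equations. (ii) Like the conjecture, the result is local, and it says nothing about derivatives outside $\cW$. (iii) The gates are free and independent of one another, so prescribed activations are not covered. (iv) Networks that mix free multivariate gates with fixed operations, such as attention, are not covered either, because Section \ref{sec-multi} uses the algebraic independence of the entries of $J$.

\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}
The first two lemmas are quoted from the literature. They are used only in the proof of Theorem \ref{thm-main}.

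\begin{lemma}[Ritt--Raudenbush; see Chapter III of \citealp{kolchin}]\label{lem-ritt}
In a ring of differential polynomials over $\R$ with finitely many differential indeterminates and finitely many commuting derivations, every radical differential ideal is the radical of a differential ideal generated by finitely many elements.
\end{lemma}

\begin{lemma}[\citealp{tressl}]\label{lem-tressl}
Let $\cA\subset\cB$ be differential domains of characteristic zero with finitely many commuting derivations, and suppose that $\cB$ is differentially finitely generated over $\cA$. Then there is a nonzero $b\in\cB$ such that $\cB[1/b]$ is, as an $\cA$-algebra, a polynomial ring in at most countably many variables over a finitely presented $\cA$-algebra.
\end{lemma}

\begin{lemma}\label{lem-model}
If $\cF\subset\cG$ is liftable, then the property in Definition \ref{def-lift} holds for every pair of models $\cA'\subset\cB'$, with a suitable nonzero $\theta'\in\cB'$.
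\end{lemma}

\begin{proof}
Let $\cA,\cB,\theta$ be as in the definition. Inverting one element of a model gives a model. Hence there are nonzero $a\in\cA$, $a'\in\cA'$ and $b\in\cB$ such that
$$\cA'\subset\cA[1/a],\qquad \cA\subset\cA'[1/a'],\qquad \cB'\subset\cB[1/b].$$
Choose $\theta'$ so that $\cB'[1/\theta']$ contains $\cB$ and the inverses of $\theta,a,a',b$. Let $h$ and $z$ be compatible points of $\cA'$ and $\cB'$ with $z(\theta')\ne0$. Then $z$ extends to $\cB'[1/\theta']$ and is nonzero on $\theta,a,a',b$.

A germ that is nonzero at $p$ is invertible. We may therefore extend $h$ to $\cA'[1/a']$, restrict it to $\cA$, lift it to $\cB$, extend it to $\cB[1/b]$, and restrict it to $\cB'$. The result has formal point $z$. It agrees with $h$ on $\cA'$ because $\cA'\subset\cA[1/a]$ and $z(a)\neq0$.
\end{proof}

The remaining lemmas concern a configuration $\Gamma$. For $A\subset V$, write $I(A)=\{i\in I:S_i\subset A\}$.

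\begin{lemma}\label{lem-support}
\begin{enumerate}
\item[(a)] Suppose that $\mu J_D=0$, $\mu_i\ne0$ and $v\in S_i\cap D$. Then $\nu J_D=e_v$ for some $\nu$ whose support is contained in that of $\mu$.
\item[(b)] If $\mu J$ is supported on a flat $A$, then $\mu$ is supported on $I(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), differentiate $\mu J_D=0$ with respect to the indeterminate $R_{i,v}$. This gives $\dot\mu J_D+\mu_ie_v=0$, so we take $\nu=-\dot\mu/\mu_i$. For (b), suppose that $\mu_i\neq0$ and $v\in S_i\setminus A$. Part (a) with $D=V\setminus A$ gives a dependency showing that $du_v\in E_A$. Since $A$ is a flat, $v\in A$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-recognize}
Let $\Gamma'=(V,(S_i')_{i\in I})$ be a configuration on the same nodes as $\Gamma$, possibly $\Gamma$ itself. Suppose that $\Gamma$ has linearly independent dependencies $\rho^i$, $i\in I$, with $\rho^i$ supported on $S_i'$. Then there is a nonzero $\theta\in\cB_\Gamma$ such that every smooth (respectively, formal) point of $\cB_\Gamma$ at which $\theta$ does not vanish is a solution (respectively, formal solution) of $\Gamma'$. Moreover, every algebraic PDE that holds for all solutions of $\Gamma'$ holds for all solutions of $\Gamma$.
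\end{lemma}

\begin{proof}
Choose $T_i\subset S_i'$ such that $(du_w)_{w\in T_i}$ is a basis of $E_{S_i'}$. Let $m_i\in\cB_\Gamma$ be a nonzero maximal minor of this family, with $m_i=1$ if $T_i$ is empty. For $v\in S_i'\setminus T_i$, let $\rho^{i,v}$ be the dependency supported on $T_i\cup\{v\}$ with coefficient $1$ at $v$. Its entries lie in $\cB_\Gamma[1/m_i]$. For fixed $i$, these vectors span the dependencies supported on $S_i'$.

The $\rho^i$ form a basis of the row space of $J$, so their determinant on the columns $V\setminus X$ is nonzero. By multilinearity, the same is true of $(\rho^{i,v(i)})_{i\in I}$ for some choice of nodes $v(i)$. Let $\theta$ be the product of the $m_i$ and a numerator of this last determinant.

Consider a smooth or formal point at which $\theta$ does not vanish. The differentials $du_w$, $w\in T_i$, are independent at $p$, and $du_{v(i)}$ lies identically in their span. Complete $(u_w)_{w\in T_i}$ to a system of local coordinates. Then $u_{v(i)}$ does not depend on the added coordinates, so $u_{v(i)}=g_i((u_w)_{w\in T_i})$ for a smooth germ or formal series $g_i$. The gradient of $R_i=u_{v(i)}-g_i$ at $u(p)$ is the value of $\rho^{i,v(i)}$. Hence (\ref{eq-sol}) holds for $\Gamma'$.

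Finally, let $\Phi$ be a differential polynomial that vanishes on all solutions of $\Gamma'$. Then $\theta\Phi$ vanishes at the base point of every solution of $\Gamma$, and so it is zero in $\cB_\Gamma$. Since $\cB_\Gamma$ is a domain, $\Phi$ is zero in it.
\end{proof}

\begin{lemma}\label{lem-add}
Let $C$ be a flat of rank $c\ge1$, and let $T\subset C$ index a basis of $E_C$. Add a node $t$ and the constraint $T\cup\{t\}$. The result is a configuration with field $\cG_\Gamma\langle u_t\rangle$, and $u_t$ is a free first integral of $E_C$ over $\cG_\Gamma$. If this is done $c$ times with the same $T$, the differentials of the new nodes form a basis of $E_C$.
\end{lemma}

\begin{proof}
The determinant $\det J_{V\setminus X}$ is multiplied by a new indeterminate, and the rules (\ref{eq-der}) for the old indeterminates are unchanged. The new solutions are the old ones together with $u_t=\gamma((u_w)_{w\in T})$ for an arbitrary smooth $\gamma$. In particular, $du_t\in E_C$.

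Number the coordinates so that $m=\det(\partial_lu_w)_{l\le c,\,w\in T}\neq0$. Suppose that a nonzero polynomial over $\cB_\Gamma$ vanishes on the derivatives $\partial^\beta u_t$, $\beta\in\N^c$. Take a solution of $\Gamma$ at whose base point $m$ and some coefficient of this polynomial are nonzero. By varying $\gamma$, we can give these derivatives arbitrary values at the base point, a contradiction. After $c$ additions, the matrix of the first $c$ partial derivatives of the new nodes has algebraically independent entries, so it is invertible.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop-basic}]
(a) By Lemma \ref{lem-model}, we may use three nested models. Take the product of the two elements $\theta$ and lift twice.

(b) Write $\cG=\cF(y_1,\dots,y_k,\eta)$, where $y$ is a transcendence basis and $\eta$ has monic minimal polynomial $P$ over $\cF(y)$. Let $\cA$ be a model of $\cF$. Choose a nonzero $g\in\cA[y]$ such that $P$ has coefficients in $\cA[y,1/g]$, and such that
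$$\cB=\cA[y,1/g][\eta]\cong\cA[y,1/g][Z]/(P)$$
contains $1/P'(\eta)$ and all $\partial_ly_j$ and $\partial_l\eta$. Then $\cB$ is a model of $\cG$. We show that $\theta=1$ works.

Given compatible $h$ and $z$, define a ring homomorphism $\tilde h$ from $\cB$ to the smooth germs at $(p,z(y))\in\R^n\times\R^k$. It equals $h$ on $\cA$ and sends the $y_j$ to the last $k$ coordinates. It sends $\eta$ to the root of $\tilde h(P)$ with value $z(\eta)$. This is possible because $z(g)\neq0$ and $z(P'(\eta))\neq0$. Put
$$D_l=\frac{\partial}{\partial x_l}+\sum_{j=1}^k\tilde h(\partial_ly_j)\frac{\partial}{\partial y_j}.$$
The identity $D_l\tilde h=\tilde h\partial_l$ holds on $\cA$ and on $y$, hence on $\cA[y,1/g]$. Differentiating $P(\eta)=0$ shows that it also holds on $\eta$. It follows that $[D_l,D_{l'}]$ annihilates all the coordinates, so the $D_l$ commute. By the Frobenius theorem, they are tangent to a smooth graph $y=\upsilon(x)$ through $(p,z(y))$. The required smooth point is $b\mapsto\tilde h(b)(x,\upsilon(x))$.

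(c) The space $E^\perp$ has a basis $Y_j=\partial_j-\sum_{l\le c}b_{jl}\partial_l$, $j>c$. A bracket of two of these fields lies in $E^\perp$ and involves only $\partial_1,\dots,\partial_c$, so it is zero. Let $\cA$ be a model of $\cF$ that contains the $b_{jl}$. Since
\begin{align}\label{eq-first}
\partial_j\partial^\beta t=\partial^\beta\sum_{l\le c}b_{jl}\,\partial_lt\qquad(j>c,\ \beta\in\N^c),
\end{align}
the polynomial ring $\cB=\cA[\partial^\beta t:\beta\in\N^c]$ is a model of $\cF\langle t\rangle$.

Let $h$ and $z$ be compatible. By Borel's theorem, there is a smooth function on $\{x:x_j=p_j\text{ for }j>c\}$ whose derivatives at $p$ are $z(\partial^\beta t)$. The smooth vector fields $h(Y_j)$ commute and are transverse to this subspace. By the Frobenius theorem, the function extends to a germ $\tau$ that they all annihilate. Extend $h$ by $\partial^\beta t\mapsto\partial^\beta\tau$. This map is differential because $\tau$ also satisfies (\ref{eq-first}), and its formal point is $z$.

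(d) As in (c), choose models $\cA\subset\cB\subset\cB^+$ of the three fields such that $\cB^+$ is a polynomial ring over $\cB$. Let $\theta^+\in\cB^+$ be given by Lemma \ref{lem-model}, and let $\theta\in\cB$ be one of its nonzero coefficients. A formal point of $\cB$ with $z(\theta)\neq0$ extends to a formal point of $\cB^+$ with $z(\theta^+)\neq0$. Lift to $\cB^+$ and restrict to $\cB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-uni}]
List the gates in an order of evaluation. Let $q_i$ be the argument of the $i$th gate, $y_i$ its output, and $w_{i,j}\in\cP$ its $j$th derivative, so that $w_{i,0}=y_i$ and
\begin{align}\label{eq-uni}
dw_{i,j}=w_{i,j+1}\,dq_i.
\end{align}
We have $dq_i\neq0$, as is seen by taking all weights equal to $1$ and all gates equal to the identity.

Let $\cF_0$ be generated over $\cF_\net$ by the weights, and let $\cF_i=\cF_{i-1}\langle y_i\rangle$. The last of these fields is $\cG_\net$. The weights have zero derivatives, so $\cF_\net\subset\cF_0$ is liftable by Proposition \ref{prop-basic}(b). By part (a), it remains to treat $\cF_{i-1}\subset\cF_i$.

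We have $q_i\in\cF_{i-1}$. Choose $l$ with $\partial_lq_i\ne0$. By (\ref{eq-uni}),
$$\cF_i=\cF_{i-1}(w_{i,j}:j\ge0)=\cF_{i-1}(\partial_l^jy_i:j\ge0).$$
If the $\partial_l^jy_i$ are algebraically independent over $\cF_{i-1}$, then $y_i$ is a free first integral of the line spanned by $dq_i$, and part (c) applies. Otherwise, some $\partial_l^ky_i$ is algebraic over $\cF_{i-1}(y_i,\dots,\partial_l^{k-1}y_i)$. Differentiating its minimal polynomial shows that $\cF_{i-1}(y_i,\dots,\partial_l^ky_i)$ is closed under $\partial_l$. This field therefore equals $\cF_i$, and part (b) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-delete}]
Put $H_1=H\setminus H'$, $I'=I\setminus I_1$ and $\Lambda=\{\mu:\mu J_H=0\}$. The columns of $J_H$ are independent, so $\dim\Lambda=|I|-|H|$. Every $\mu\in\Lambda$ is supported on $I_1$. The rows of $J_H$ indexed by $I_1$ are supported on $H_1$, and they span $K^{H_1}$ by Lemma \ref{lem-support}(a). Hence also $\dim\Lambda=|I_1|-|H_1|$, and so $|I'|=|H'|$.

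The matrix $J_{V\setminus X}$ is therefore block triangular, with square diagonal blocks indexed by $I_1\times(V\setminus(X\cup H'))$ and $I'\times H'$. Both blocks are invertible. Thus $\Gamma_1$ is a configuration. Every constraint in $I'$ contains a hidden node, so it is unsettled. The rules (\ref{eq-der}) for $\Gamma_1$ are among those for $\Gamma$, and so $\cB_{\Gamma_1}\subset\cB_\Gamma$.

Let $\theta$ be the product of the elements given by Lemma \ref{lem-recognize} for the pairs $(\Gamma_1,\Gamma_1)$ and $(\Gamma,\Gamma)$. Let $h$ and $z$ be compatible points of $\cB_{\Gamma_1}$ and $\cB_\Gamma$ with $z(\theta)\ne0$. Then $h$ is a solution of $\Gamma_1$. The power series $\hat u$ induced by $z$ form a formal solution of $\Gamma$, with formal constraint functions $\hat R_i$. By block triangularity, $(\partial\hat R_i/\partial u_v)_{i\in I',v\in H'}$ is invertible at the base point.

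For $i\in I'$, choose a smooth $R_i$ with Taylor series $\hat R_i$. Substitute the germs $h(u_v)$ for $v\notin H'$, and solve the equations $R_i=0$, $i\in I'$, for $(u_v)_{v\in H'}$ by the implicit function theorem. By uniqueness in the formal implicit function theorem, these germs have Taylor series $\hat u_v$. The whole tuple is a solution of $\Gamma$, since its Jacobian is block triangular with invertible diagonal blocks. It defines a smooth point of $\cB_\Gamma$ that extends $h$ and has formal point $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-exchange}]
Replacing row $i$ of $J$ by $\mu J$ multiplies $\det J_{V\setminus X}$ by $\mu_i\ne0$. The resulting matrix is a specialization of the matrix $J'$ of $\Gamma'$, so $\Gamma'$ is a configuration. Its rows are independent dependencies of $\Gamma$. By Lemma \ref{lem-recognize}, every algebraic PDE of $\Gamma'$ holds for $\Gamma$.

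For the converse, let $J^-$ consist of the rows other than $i$, which $J$ and $J'$ have in common. Let $v\in S\subset\overline{S_i}$. Then $e_v$ is the sum of a dependency of $\Gamma$ and a vector supported on $S_i$. Row $i$ of $J$ is itself supported on $S_i$. Hence $e_v$ is the sum of a combination of the rows of $J^-$ and a vector supported on $S_i$. This is the solvability of a linear system, so it already holds over the field generated by the entries of $J^-$.

Row $i$ of $J'$ is supported on $S$. We can therefore subtract from it a combination of the other rows and obtain a vector supported on $S_i$. Lemma \ref{lem-recognize} now applies with the roles of $\Gamma$ and $\Gamma'$ interchanged. The two configurations thus have the same algebraic PDEs, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-max}]
There are three steps.

\textbf{Step 1: linearization.} Let $\Omega$ be the $K$-space of K\"ahler differentials of $K$ over $\R(x)$, with universal derivation $\delta$. It has the basis consisting of the $\delta u_v$, $v\notin X$, and the $\delta R_{i,\beta}$, $\beta\neq0$. The rule $\partial_l(f\,\delta g)=\partial_lf\,\delta g+f\,\delta(\partial_lg)$ makes $\Omega$ a left module over the ring $\cD$ of linear differential operators with coefficients in $K$. Define
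$$\omega_{i,\beta}=\sum_{v\in S_i}R_{i,\beta+e_v}\,\delta u_v-\delta R_{i,\beta}\qquad(i\in I,\ \beta\in\N^{S_i}).$$
Since $J_{V\setminus X}$ is invertible, the $\omega_{i,0}$ form a basis of the span of the $\delta u_v$. Hence all the $\omega_{i,\beta}$ together form a basis of $\Omega$. When we compute $\partial_l\omega_{i,\beta}$ using (\ref{eq-der}), the terms containing $\delta(\partial_lu_v)$ cancel, and we get
\begin{align}\label{eq-omega}
\partial_l\omega_{i,\beta}=\sum_{v\in S_i}(\partial_lu_v)\,\omega_{i,\beta+e_v}.
\end{align}
Thus $\Omega$ is the direct sum of the $\cD$-submodules $M_i=\operatorname{span}_K\{\omega_{i,\beta}:\beta\in\N^{S_i}\}$.

\textbf{Step 2: an algebraic set defined over $\cF$.} If $\mu J_H=0$, then $\sum_i\mu_i\omega_{i,0}$ is a combination of the $\delta u_v$ with $v$ visible. Every constraint is active, so for each $i$ some visible $\delta u_v$ has a nonzero coordinate along $\omega_{i,0}$. A real vector space is not a finite union of proper subspaces. Hence there are real numbers $c_v$ such that
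$$\omega:=\sum_{v\in V_0}c_v\,\delta u_v=\sum_{i\in I}\lambda_i\,\omega_{i,0},\qquad\lambda_i\neq0\text{ for all }i.$$
Let $N$ be the sum of the modules $\cD\omega_{i,0}$ over the settled $i$. By the direct sum decomposition,
$$\mathcal I:=\{L\in\cD:L\omega\in N\}=\{L\in\cD:L(\lambda_i\omega_{i,0})=0\text{ for all unsettled }i\}.$$
For $L=\sum_\alpha\ell_\alpha\partial^\alpha$ of order $s$, let $\sigma_L(\xi)=\sum_{|\alpha|=s}\ell_\alpha\xi^\alpha$ be its principal symbol. Let $\overline K$ be an algebraic closure of $K$, and let $Z\subset\overline K^n$ be the common zero set of the $\sigma_L$ with $0\ne L\in\mathcal I$.

If $i$ is settled, then row $i$ of $J$ spans the solutions of a linear system with coefficients in $\cF$. So $\omega_{i,0}$ is a nonzero multiple of an element $\omega_i'$ of $\Omega_{\cF/\R(x)}$, and $N$ is spanned over $K$ by the $\partial^\alpha\omega_i'$. These elements and all the $\partial^\alpha\omega$ lie in $\Omega_{\cF/\R(x)}$. In characteristic zero, the map $K\otimes_\cF\Omega_{\cF/\R(x)}\to\Omega$ is injective. Every $K$-linear relation among these elements is therefore a $K$-combination of $\cF$-linear relations among the same elements.

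It follows that each $L\in\mathcal I$ of order $s$ is a $K$-combination of operators in $\mathcal I$ that have order at most $s$ and coefficients in $\cF$. Hence $Z$ is the zero set of polynomials with coefficients in $\cF$.

\textbf{Step 3: computing $Z$.} We claim that
\begin{align}\label{eq-char}
Z=\bigcup_{i\text{ unsettled}}E_{S_i},
\end{align}
with scalars extended to $\overline K$. Let $L\in\mathcal I$ have order $s$, and let $i$ be unsettled. By (\ref{eq-omega}), for $|\beta|=s$ the coefficient of $\omega_{i,\beta}$ in $L(\lambda_i\omega_{i,0})$ equals the coefficient of $\zeta^\beta$ in the polynomial
$$\lambda_i\,\sigma_L\Big(\sum_{v\in S_i}\zeta_v\,du_v\Big).$$
These coefficients vanish, so $\sigma_L$ vanishes on $E_{S_i}$.

Conversely, let $\xi$ lie outside the union in (\ref{eq-char}). For each unsettled $i$, choose $Y_i\in E_{S_i}^\perp$, with coefficients in $K$, such that $\xi(Y_i)\neq0$. By (\ref{eq-omega}), $Y_i\omega_{i,\beta}=0$ for all $\beta$. For any $m\in M_i$, the elements $m,Y_im,Y_i^2m,\dots$ therefore lie in one finite-dimensional $K$-space. So $m$ is annihilated by an operator of the form $Y_i^s+\sum_{j<s}b_jY_i^j$ with $b_j\in K$. The principal symbol of this operator is nonzero at $\xi$.

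Number the unsettled constraints $1,\dots,k$. Choose such operators $L_1,\dots,L_k$ successively, so that $L_i$ annihilates $L_{i-1}\cdots L_1(\lambda_i\omega_{i,0})\in M_i$. Then $L_k\cdots L_1\in\mathcal I$, and its principal symbol is nonzero at $\xi$. This proves (\ref{eq-char}).

By maximality, $E_A$ is one of the finitely many irreducible components of $Z$. The automorphisms of $\overline K$ over $\cF$ permute these components. Each entry of the reduced echelon basis of $E_A$ thus has a finite orbit, and so it is algebraic over $\cF$. These entries lie in $\cG_\Gamma$ by the definition of $E_A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-meet}]
Let $\mathcal T$ be the space of vector fields in the statement, and let $E$ be its annihilator. Since $E_{A\cap A'}$ is integrable, $E_{A\cap A'}\subset E\subset E_A\cap E_{A'}$. We prove that $E\subset E_{A\cap A'}$.

\textbf{Step 1.} We show that if $g\in K$ is annihilated by $E_A^\perp$, then $g$ involves no indeterminate $R_{i,\beta}$ with $i\notin I(A)$. Fix such an $i$. Since $A$ is a flat, there is $Y\in E_A^\perp$ with $Yu_v\ne0$ for some $v\in S_i$. We can choose $Y$ so that its coefficients, and hence all the $Yu_v$, are rational functions of the entries of $J$.

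Suppose that $g$ involves some $R_{i,\beta}$, and let $s\geq1$ be the largest $|\beta|$ that occurs. By (\ref{eq-der}), $Yg$ is affine in the indeterminates $R_{i,\gamma}$ with $|\gamma|=s+1$. The coefficient of $R_{i,\gamma}$ is the coefficient of $\zeta^\gamma$ in
$$\Big(\sum_{|\beta|=s}\frac{\partial g}{\partial R_{i,\beta}}\,\zeta^\beta\Big)\Big(\sum_{v\in S_i}(Yu_v)\,\zeta_v\Big).$$
Both factors are nonzero. Hence $Yg\neq0$, a contradiction.

\textbf{Step 2.} Let $T\subset A$ index a basis of $E_A$, and let $W=\{c\in K^T:\sum_vc_v\,du_v\in E\}$. Take $Y\in E_A^\perp$, $Y'\in\mathcal T$ and $c\in W$. Since $Yu_v=0$ for $v\in T$, and $[Y,Y']\in\mathcal T$,
$$\sum_v(Yc_v)\,Y'u_v=Y\Big(\sum_vc_v\,Y'u_v\Big)-\sum_vc_v\,[Y,Y']u_v=0.$$
Thus $Yc\in W$. If $c$ belongs to the reduced echelon basis of $W$, then $Yc$ vanishes in every pivot position, so $Yc=0$. By Step 1, this basis involves no $R_{i,v}$ with $i\notin I(A)$. Hence $W$ is closed under differentiation with respect to these indeterminates. Define $W'$ from $A'$ in the same way, and regard $W$ and $W'$ as subspaces of $K^V$.

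\textbf{Step 3.} Let $\eta\in E$, and write $\eta=\sum_vc_v\,du_v=\sum_vc'_v\,du_v$ with $c\in W$ and $c'\in W'$. Then $c-c'=\mu J$ for some $\mu$. Suppose that $\mu_i\ne0$ for some $i\notin I(A)\cup I(A')$. For any $v\in S_i$, differentiation with respect to $R_{i,v}$ gives
$$\dot c-\dot c'=\dot\mu J+\mu_ie_v,\qquad\dot c\in W,\quad\dot c'\in W'.$$
Pairing with $(du_w)_{w\in V}$ shows that $du_v\in E\subset E_A$. Therefore $S_i\subset A$, a contradiction.

We can thus write $\mu=\mu^1+\mu^2$ with $\mu^1$ supported on $I(A)$ and $\mu^2$ on $I(A')$. The vector $c-\mu^1J=c'+\mu^2J$ is supported on both $A$ and $A'$, and it represents $\eta$. Hence $\eta\in E_{A\cap A'}$.

The last assertion of the proposition follows because $\mathcal T$ is spanned by bases of $E_A^\perp$ and $E_{A'}^\perp$ together with their iterated brackets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-multi}]
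Let $m_k$ be the number of unsettled constraints $i$ with $\rk S_i=k$. We use induction on $(m_n,\dots,m_0)\in\N^{n+1}$ in the lexicographic order, which is a well-ordering. The rank of a constraint, and whether it is settled, depend only on the visibility of its nodes and the dependencies among them. Deletion, exchange and the addition of nodes leave these data unchanged for all other constraints.

If every constraint is settled, then $H$ is empty, because each column of $J_H$ is nonzero. In this case $\cF=\cG_\Gamma$.

If some constraint is inactive, Proposition \ref{prop-delete} removes at least one unsettled constraint. By induction, $\cF\subset\cG_{\Gamma_1}$ is liftable, and Proposition \ref{prop-basic}(a) finishes the proof.

Suppose now that every constraint is active. Choose an unsettled constraint $i$ of largest rank $k$, and put $A=\overline{S_i}$. This flat is maximal among the flats $\overline{S_j}$ with $j$ unsettled. Let $A_1,\dots,A_s$ be the other maximal flats of this family, and put $C_a=A\cap A_a$. Each $C_a$ is a flat strictly contained in $A$, so $\rk C_a<k$.

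\textbf{Step 1: adding visible nodes.} For each $a$, use Lemma \ref{lem-add} to add $\rk C_a$ nodes whose differentials form a basis of $E_{C_a}$, and declare them visible. Denote the resulting configuration, its matrix and its visible field by $\Gamma^+$, $J^+$ and $\cF^+$. All the new constraints have rank less than $k$.

Let $\cF'$ be generated over $\cF$ by the entries of the reduced echelon bases of the $E_{C_a}$. In characteristic zero, every algebraic extension of $\cF$ inside $\cG_\Gamma$ is closed under the derivations. Propositions \ref{prop-max} and \ref{prop-meet} therefore show that $\cF'$ is a finite differential extension of $\cF$. It is contained in $\cF^+$, because each $E_{C_a}$ is spanned by differentials of new visible nodes.

By Lemma \ref{lem-add}, each new node is a free first integral over the differential field generated by $\cG_\Gamma$ and the earlier new nodes. Since the $E_{C_a}$ are defined over $\cF'$, the same holds with $\cF'$ in place of $\cG_\Gamma$. By Proposition \ref{prop-basic}(a)--(c), the extension $\cF\subset\cF^+$ is liftable.

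\textbf{Step 2: settling the constraint $i$.} Since $i$ is active in $\Gamma$, there is $\mu$ with $\mu J_H=0$ and $\mu_i\ne0$. Let $\mu^A$ agree with $\mu$ on $I(A)$ and vanish elsewhere. The dependency $\rho=\mu^AJ$ is supported on $A$.

Let $v$ be a hidden node with $\rho_v\neq0$. Since $(\mu J)_v=0$, we have $v\in S_j$ for some $j\notin I(A)$. This constraint is unsettled because it contains $v$, and $\overline{S_j}\not\subset A$. Hence $\overline{S_j}\subset A_a$ for some $a$, and $v\in C_a$.

In $\Gamma^+$, the differential $du_v$ is a combination of the differentials of the nodes added for $C_a$. This gives a dependency $\nu^vJ^+$ with coefficient $1$ at $v$, whose remaining support consists of those added nodes. It is supported on the closure of $C_a$ in $\Gamma^+$. That flat has rank less than $k$, so it does not contain $S_i$. By Lemma \ref{lem-support}(b), $\nu^v_i=0$.

Extend $\rho$ by zero to the new nodes, and subtract $\rho_v\nu^vJ^+$ for every such $v$. The result is a dependency of $\Gamma^+$ that is supported on visible nodes in the closure of $S_i$. Its coefficient along row $i$ of $J^+$ is still $\mu_i\neq0$.

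In any subspace of a coordinate space, every vector is a sum of nonzero vectors of minimal support, with supports contained in its own. So there is a dependency of minimal support $S$, with nonzero coefficient along row $i$, such that $S$ consists of visible nodes in the closure of $S_i$. By minimality, the dependencies supported on $S$ form a one-dimensional space. By Proposition \ref{prop-exchange}, we may replace $S_i$ by $S$ without changing the extension $\cF^+\subset\cG_{\Gamma^+}$. The constraint $i$ is now settled.

\textbf{Step 3: conclusion.} Compared with $\Gamma$, the new configuration has the same $m_{k'}$ for $k'>k$, and $m_k$ is smaller by one. By induction, $\cF^+\subset\cG_{\Gamma^+}$ is liftable. By Step 1 and Proposition \ref{prop-basic}(a), so is $\cF\subset\cG_{\Gamma^+}$. Applying Proposition \ref{prop-basic}(d) once for each added node shows that $\cF\subset\cG_\Gamma$ is liftable.

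For regime (M), take the configuration of the architecture, and let $V_0$ consist of the inputs and the output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
\textbf{Step 1: the equations.} Let $\mathfrak p$ be the kernel of the map $\R[x][F_\alpha:\alpha\in\N^n]\to\cA_\net$ given by $F_\alpha\mapsto\partial^\alpha F$. It is a prime differential ideal, and it consists of the algebraic PDEs satisfied by all networks.

In each regime, the computable functions are invariant under $F\mapsto F(\cdot+c)+c'$, because both shifts can be absorbed into the gates. If an element of $\mathfrak p$ is expanded in powers of $x$ and $F_0$, each coefficient therefore lies in $\mathfrak p$. Apply Lemma \ref{lem-ritt} to $\mathfrak p\cap\R[F_\alpha:\alpha\in\N^n]$, and replace the generators by their coefficients with respect to $F_0$. This gives $\Phi_1,\dots,\Phi_m\in\mathfrak p$ that involve only derivatives of positive order, and (i) holds. The ring of smooth germs has no nonzero nilpotents. Hence a germ that solves these equations solves all of $\mathfrak p$, and it defines a smooth point of $\cA_\net$.

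\textbf{Step 2: formal lifts.} There is a nonzero element of $\cB_\net$ such that every smooth point at which it does not vanish comes from a network. In regime (M), this is Lemma \ref{lem-recognize}. In regimes (R) and (K), use the notation of the proof of Theorem \ref{thm-uni}, and take the product of one nonzero partial derivative of each $q_i$. At such a smooth point, the weights are constant, $dq_i(p)\neq0$, and $dy_i\wedge dq_i=0$. So $y_i$ is a smooth function of $q_i$ near $p$. In all regimes, germs of gates extend to global smooth functions by cutoffs.

Let $\theta$ be the product of this element and an element that witnesses liftability for the models $\cA_\net\subset\cB_\net$. The latter exists by Theorems \ref{thm-uni} and \ref{thm-multi} and Lemma \ref{lem-model}. Apply Lemma \ref{lem-tressl} to $\cA_\net\subset\cB_\net[1/\theta]$. After replacing $\theta$ by a nonzero multiple, $\cB_\net[1/\theta]$ is a polynomial ring over a finitely presented $\cA_\net$-algebra.

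A formal point of $\cA_\net$ thus extends to $\cB_\net[1/\theta]$ if and only if a fixed finite polynomial system has a real solution. The coefficients of the system are the values of finitely many elements of $\cA_\net$. By the Tarski--Seidenberg theorem, this condition has the form $(p,F(p),j^rF(p))\in\cW_1$ for some $r$ and some semialgebraic set $\cW_1$. We take $r$ at least as large as the orders of the $\Phi_j$. Let $\cW_0$ be the projection of $\cW_1$ that forgets $p$ and $F(p)$. It is also semialgebraic.

Suppose that a smooth $F$ solves the equations near $p$ and that $j^rF(p)\in\cW_0$. After a translation and the addition of a constant, we have $(p,F(p),j^rF(p))\in\cW_1$. The formal point of $F$ then extends to a formal point of $\cB_\net$ at which $\theta$ is nonzero. By the choice of $\theta$, the smooth point defined by $F$ extends to $\cB_\net$, and the extension comes from a network. Undoing the shifts shows that $F$ is computable near $p$.

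\textbf{Step 3: the inequalities.} Choose polynomials $\Theta_1,\dots,\Theta_s$ whose signs determine membership in $\cW_0$. Number them so that exactly $\Theta_1,\dots,\Theta_q$ lie outside $\mathfrak p$. Call $\varepsilon\in\{-1,1\}^q$ admissible if the sign vector $(\varepsilon,0,\dots,0)$ is attained on $\cW_0$. Set
$$\cW=\bigcup_{\varepsilon\text{ admissible}}\{\varepsilon_1\Theta_1>0,\dots,\varepsilon_q\Theta_q>0\},\qquad\Delta=\theta\prod_{b=1}^q\Theta_b(j^rF)\in\cP.$$
Then $\Delta\neq0$, since $\cP$ is a domain.

The polynomials $\Theta_b$ with $b>q$ vanish on every solution of the equations. For such a solution, $j^rF(p)\in\cW$ therefore implies $j^rF(p)\in\cW_0$, and Step 2 gives (iii). A network at which $\Delta$ is nonzero defines a formal point of $\cB_\net[1/\theta]$, so its output has $j^rF(p)\in\cW_0$. The signs of $\Theta_1,\dots,\Theta_q$ at this point are nonzero, and they form an admissible vector. This gives (ii).
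\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-conj}]
The local parameters can be prescribed freely, so some network has $\Delta\neq0$ at some point. By Theorem \ref{thm-main}(ii), its output satisfies there one of the systems of strict inequalities that define $\cW$. Translates of this network satisfy the same system at any given $p$. Take this system together with the equations $\Phi_j=0$, and apply parts (i) and (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-limit}]
The equations in Theorem \ref{thm-main}(i) have order at most $r$, so they pass to limits in $C^r$. Now apply part (iii).
\end{proof}

\end{document}
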